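\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\rm T}}
\newcommand{\Hh}{{\rm H}}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\begin{document}

\title{Convex Hull of Near-Optimal Gains of Linear-Quadratic Regulator:\\ An Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stabilizing gains of a linear-quadratic regulator (LQR) need not form a convex set. The analysis of accelerated policy optimization by Feng and Ni avoids this difficulty by placing the initial sublevel set of the cost inside a convex set of stabilizing gains. This paper asks how close to optimal the initial gain must be for such a set to exist. We measure the optimality gap in units of the smallest eigenvalue of $\Sigma X_\star$, where $\Sigma$ is the initial covariance and $X_\star$ is the Riccati solution.

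For one input and $n\ge3$ states we give the exact answer: the gains with gap at most $\delta$ have a stabilizing convex hull in every LQR problem if and only if
\[
\delta\le\frac n2\Big(\sec\frac\pi n-1\Big)\sim\frac{\pi^2}{4n}.
\]
For several inputs the threshold is smaller, and lies asymptotically between $0.616/n$ and $0.777/n$. Convexity of the cost sets in at the same order: below the gap $1/(500n)$ the sublevel set is convex and the Hessian is within a factor two of its value at the optimum. Consequently, from a gap of order $1/n$, Nesterov's method converges to the global optimum at the accelerated rate without restarts, for both state-feedback LQR (SLQR) and output-feedback LQR (OLQR).

\textbf{Keywords:} linear-quadratic regulator, optimization landscape, convex hull, balanced truncation, accelerated optimization
\end{abstract}

\section{Introduction}

Policy optimization treats the feedback gain as a vector, and many of its basic operations are linear. Momentum methods combine earlier iterates, stochastic and distributed methods average gains, and convergence proofs integrate the Hessian along segments. All of these are delicate for LQR, because a convex combination of two stabilizing gains may fail to stabilize the plant.

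Feng and Ni \cite{FN} deal with this by working with three nested sets,
\begin{equation}\label{nest}
\{K:f(K)\le f(K_0)\}\ \subseteq\ {\rm Cv}\ \subseteq\ \{K:f(K)\le f(K_{\rm init})\},
\end{equation}
where $f$ is the cost, $K_0$ and $K_{\rm init}$ are stabilizing, and ${\rm Cv}$ is convex. Their Lipschitz Hessian estimate holds on ${\rm Cv}$, and their restarting rule confines the iterates to the inner set. They obtain $K_0$ by gradient descent, but do not quantify how good it has to be. Since sublevel sets are compact, a configuration (\ref{nest}) exists exactly when the convex hull of the inner set is stabilizing. This raises the question of the present paper: \emph{up to which level of the cost is every convex combination of gains stabilizing?}

One might expect the answer to deteriorate with the conditioning of the plant. We show that, in a coordinate-free unit of cost, there is a safe level that depends only on the number of states. For single-input plants we determine it exactly.

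\subsection{Related Works}

\textbf{Landscape of LQR:}
The cost is nonconvex, but it is gradient dominated on sublevel sets \cite{Fazel,FP,Moh}. It also has convex reformulations \cite{Moh,WZ}; see \cite{Shakeri,Sontag} for recent results on hidden structure. These reformulations use nonlinear changes of variables, which do not preserve convex combinations of gains. In the gain itself, the cost is strongly convex in some neighbourhood of the optimum \cite[Corollary 3.13]{FP}. The Lipschitz Hessian estimate of \cite{FN} yields a size for this neighbourhood, which depends on the norms of the system matrices and on the smallest eigenvalues of the weights. We know of no earlier sharp estimate of the level at which convexity, or stability of the convex hull, is lost.

\noindent\textbf{Robust stability:}
The bounded phase lemma states that a segment of monic Hurwitz polynomials is stable exactly when the phases of its endpoints never differ by $\pi$ \cite{BCK}. Positive realness with respect to a central polynomial gives convex sets of stabilizing controllers \cite{HSK}. We use both ideas. What has to be added is a sharp relation between phase and LQR cost.

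\noindent\textbf{Model reduction:}
Our estimates remove one state at a time, as in the error bound for balanced truncation of Enns and Glover \cite{Enns,Glover}. Relative-error and phase versions of that bound are due to Green \cite{Green} and to Green and Anderson \cite{GA}. Lemma \ref{lem:vector} below is a variant of those results, and we claim no novelty for its method. Such bounds compare one system with a reference, and they do not give the exact threshold. For that we use the fact that two competing gains act on the same plant (Lemmas \ref{lem:pivot} and \ref{lem:scalar}).

\medskip
This paper makes three contributions.
\begin{enumerate}
\item For single-input SLQR, we determine the threshold for a stabilizing convex hull in every dimension (Theorem \ref{thm:single}). Above it, a segment between two gains can already lose stability.
\item For multi-input SLQR, we determine the threshold within a factor that tends to a limit below $1.26$ (Theorem \ref{thm:multi}). For large $n$ it is less than a third of the single-input threshold. Its exact value is left open.
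\item We show that the cost is strongly convex up to a level of the same order $1/n$, which is therefore the optimal order (Theorem \ref{thm:convex}). This gives a non-asymptotic accelerated rate for SLQR and OLQR, with no assumption on the number of restarts (Theorem \ref{thm:nag}).
\end{enumerate}

\textit{Notation}. The Euclidean norm is $|\cdot|$, and the spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The conjugate transpose of $M$ is $M^\Hh$, and $e_j$ is the $j$-th coordinate vector. For nonzero $u,v\in\mathbb C^m$, $\angle(u,v)=\arccos(\Re(u^\Hh v)/(|u||v|))$ is their angle in $\mathbb R^{2m}$. For a transfer matrix $N$, $\|N\|_\infty=\sup_\omega\|N(i\omega)\|$ and $\|N\|_2^2=\frac1{2\pi}\int\|N(i\omega)\|_F^2\,{\rm d}\omega$. For a Hurwitz matrix $M$ and $s\in i\mathbb R$, we put
\[
\Phi(M;s)=\sum_\lambda\arg(s-\lambda),
\]
where $\lambda$ runs over the eigenvalues of $M$ with multiplicity and each argument lies in $(-\frac\pi2,\frac\pi2)$. This is a continuous argument of $\det(sI-M)$.

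\section{Problem Formulation}

Consider the plant $\dot x=Ax+Bu$ with $n$ states and $m$ inputs, and let $\Sigma=\mathbb E\,x(0)x(0)^\T$. For the feedback $u=-Kx$, write $A_K=A-BK$, and let $\cS$ be the set of gains for which $A_K$ is Hurwitz. The cost of $K\in\cS$ is
\[
f(K)=\mathbb E\int_0^\infty(x^\T Qx+u^\T Ru)\,{\rm d}t=\Tr(X_K\Sigma),\qquad
A_K^\T X_K+X_KA_K+Q+K^\T RK=0 .
\]

\begin{assumption}\label{ass}
The set $\cS$ is nonempty, and $Q,R,\Sigma\succ0$.
\end{assumption}

Under this assumption $f$ is smooth and has compact sublevel sets \cite{FP}. Its minimizer is $K_\star=R^{-1}B^\T X_\star$, where $X_\star=X_{K_\star}\succ0$ is the stabilizing Riccati solution. Put $A_\star=A_{K_\star}$ and $f_\star=f(K_\star)$. Our unit of cost and our sublevel sets are
\[
\nu=\lambda_{\min}(\Sigma X_\star),\qquad
\cS_\delta=\{K\in\cS: f(K)\le f_\star+\delta\nu\},\quad\delta>0 .
\]

\begin{definition}
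The threshold $\delta_{n,m}$ is the supremum of those $\delta$ for which $\conv\cS_\delta\subseteq\cS$ in every problem with $n$ states and $m$ inputs that satisfies Assumption \ref{ass}.
\end{definition}

\begin{remark}
The eigenvalues of $\Sigma X_\star$ do not depend on the state coordinates, and they add up to $f_\star$. The sum itself would not be a useful unit. Indeed, a decoupled, uncontrolled stable state can make $f_\star$ arbitrarily large without changing the gap or the stability of any gain that ignores it.
\end{remark}

The substitution $B\mapsto BR^{-1/2}$, $K\mapsto R^{1/2}K$ is linear in the gain and preserves the cost. We therefore take $R=I$ everywhere except in Section \ref{sec:nag}.

\section{Properties of $f(K)$ and $\cS_\delta$}

For a gain $K$, let $\Delta=K-K_\star$ and
\[
D_K(s)=I+\Delta(sI-A_\star)^{-1}B .
\]
This return difference is affine in $K$, and
\begin{equation}\label{det}
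\det D_K(s)=\frac{\det(sI-A_K)}{\det(sI-A_\star)},\qquad D_K(s)^{-1}=I-\Delta(sI-A_K)^{-1}B .
\end{equation}
By continuity of eigenvalues, a convex set of gains containing $K_\star$ lies in $\cS$ if and only if $D_K(i\omega)$ is invertible for all its members and all real $\omega$. We call this \emph{zero exclusion}.

Subtracting the Lyapunov equations of $X_K$ and $X_\star$ gives the familiar identity
\begin{equation}\label{Z}
A_K^\T Z_K+Z_KA_K+\Delta^\T\Delta=0,\qquad Z_K=X_K-X_\star .
\end{equation}
Put $N_K=\Delta(sI-A_K)^{-1}\Sigma^{1/2}$ and $V=(sI-A_\star)^{-1}\Sigma^{1/2}$. By Parseval's identity and direct multiplication,
\begin{equation}\label{N}
f(K)-f_\star=\Tr(Z_K\Sigma)=\|N_K\|_2^2,\qquad D_KN_K=\Delta V .
\end{equation}

\begin{definition}
A quadruple $(F,G,\Delta,Z)$ of complex matrices is balanced if $Z=\diag(z_1,\dots,z_n)\succ0$ and, with $\tilde F=F-G\Delta$,
\begin{equation}\label{bal}
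F+F^\Hh+GG^\Hh\prec0,\qquad \tilde F^\Hh Z+Z\tilde F+\Delta^\Hh\Delta\prec0 .
\end{equation}
\end{definition}

Keeping only the first $j$ states of a balanced quadruple gives another one, $(F_j,G_j,\Delta_j,Z_j)$, because $Z$ is diagonal. In particular, all the matrices $F_j$ and $\tilde F_j$ are Hurwitz.

\begin{lemma}\label{lem:normal}
For each $K\in\cS_\delta$ there are real state coordinates and a matrix $Z$ such that $(A_\star,B,K-K_\star,Z)$ is balanced and $\Tr Z<\delta$.
\end{lemma}
\begin{proof}
Choose coordinates with $X_\star=I$. Then $A_\star+A_\star^\T+BB^\T=-Q\prec0$. Also $\Sigma\succeq\nu I$, so $\Tr Z_K\le\delta$ by (\ref{N}). Multiply the state by a number $c>1$. This replaces $(B,\Delta,Z_K)$ by $(cB,\Delta/c,Z_K/c^2)$, and the first inequality of (\ref{bal}) still holds if $c$ is close to $1$. Next add to $Z_K/c^2$ a small positive multiple of the solution $P\succ0$ of $A_K^\T P+PA_K=-I$. By (\ref{Z}) the sum satisfies the second inequality, and its trace is below $\delta$. An orthogonal change of coordinates makes it diagonal and preserves (\ref{bal}).
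\end{proof}

The next lemma bounds how far $D_K$ can stretch or turn a vector.

\begin{lemma}\label{lem:vector}
Let $K\in\cS_\delta$ and $\tau=2\sqrt{n\delta}$. Then $\|D_K^{\pm1}\|_\infty\le e^\tau$ and $\|D_K-I\|_\infty\le\tau e^\tau$. Moreover, for all real $\omega$ and all $v\neq0$,
\[
\angle\big(D_K(i\omega)v,v\big)<2n\arctan\sqrt{\delta/n}\le\tau .
\]
\end{lemma}
\begin{proof}
Take the quadruple $(F,G,\Delta,Z)$ of Lemma \ref{lem:normal}. Put $s=i\omega$, $y=D_K(s)v$, and
\[
v_j=y-\Delta_j(sI-\tilde F_j)^{-1}G_jy .
\]
By (\ref{det}), applied to each truncation, every $v_j$ is nonzero, $v_0=y$ and $v_n=v$. We claim that
\begin{equation}\label{step}
|v_j-v_{j-1}|^2\le z_j\,|tv_j+t^{-1}v_{j-1}|^2\qquad\text{for all }t>0 .
\end{equation}
Let $x=(sI-\tilde F_j)^{-1}G_jy$, and let $x'\in\mathbb C^j$ be the corresponding vector of order $j-1$ with a zero appended. For some $\rho\in\mathbb C$,
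\[
(sI-\tilde F_j)(x-x')=\rho e_j,\qquad (sI-F_j)x=G_jv_j,\qquad (sI-F_j)x'=G_jv_{j-1}-\rho e_j .
\]
The first equation and the second inequality of (\ref{bal}) give
\[
|v_j-v_{j-1}|^2=|\Delta_j(x-x')|^2\le2z_j\Re(\rho\,x^\Hh e_j).
\]
Put $w=tx+t^{-1}x'$ and $u=tv_j+t^{-1}v_{j-1}$, so that $(sI-F_j)w=G_ju-t^{-1}\rho e_j$. The first inequality of (\ref{bal}) gives
\[
2\Re(\rho\,x^\Hh e_j)=2\Re(t^{-1}\rho\,w^\Hh e_j)\le2\Re(w^\Hh G_ju)-|G_j^\Hh w|^2\le|u|^2 .
\]
This proves (\ref{step}).

Let $r_j=|v_j|/|v_{j-1}|$ and $\gamma_j=\angle(v_j,v_{j-1})$. With $t^2=1/r_j$, inequality (\ref{step}) reads
\[
r_j+r_j^{-1}-2\cos\gamma_j\le2z_j(1+\cos\gamma_j).
\]
It follows that
\[
\gamma_j\le2\arctan\sqrt{z_j},\qquad|\log r_j|\le2\sqrt{z_j},\qquad|v_j-v_{j-1}|\le2\sqrt{z_j|v_j||v_{j-1}|}.
\]
Now sum over $j$, using $\sum z_j<\delta$ and the concavity of $\sqrt z$ and $\arctan\sqrt z$.
\end{proof}

The exact threshold needs an estimate that also records the phase of the plant. On the square $(-\frac\pi2,\frac\pi2)^2$ define
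\[
H(\psi,\chi)=\frac{1-\sin\psi\sin\chi}{\cos\psi\cos\chi}=1+\frac{1-\cos(\psi-\chi)}{\cos\psi\cos\chi}.
\]
This is the hyperbolic cosine of the hyperbolic distance between $e^{i\psi}$ and $e^{i\chi}$ in the right half-plane.

\begin{lemma}\label{lem:pivot}
Let $(F,G,\Delta,Z)$ be balanced and $s\in i\mathbb R$. There are $\psi_j,\chi_j\in(-\frac\pi2,\frac\pi2)$, $j=1,\dots,n$, such that
\[
\sum_j\psi_j=\Phi(F;s),\qquad\sum_j\chi_j=\Phi(\tilde F;s),\qquad H(\psi_j,\chi_j)\le1+2z_j .
\]
\end{lemma}
\begin{proof}
By Cramer's rule,
\[
a_j:=e_j^\Hh(sI-F_j)^{-1}e_j=\frac{\det(sI-F_{j-1})}{\det(sI-F_j)} .
\]
Define $c_j$ in the same way from $\tilde F$. Let $\xi$ and $\zeta$ solve $(sI-F_j)^\Hh\xi=e_j$ and $(sI-\tilde F_j)\zeta=e_j$. By (\ref{bal}) and the resolvent identity,
\[
|G_j^\Hh\xi|^2<2\Re a_j,\qquad|\Delta_j\zeta|^2<2z_j\Re c_j,\qquad a_j-c_j=\xi^\Hh G_j\Delta_j\zeta .
\]
Thus $\psi_j=-\arg a_j$ and $\chi_j=-\arg c_j$ lie in $(-\frac\pi2,\frac\pi2)$. The Cauchy--Schwarz inequality yields
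\[
2|a_j||c_j|\big(1-\cos(\psi_j-\chi_j)\big)\le|a_j-c_j|^2\le4z_j|a_j||c_j|\cos\psi_j\cos\chi_j ,
\]
which is the bound on $H$. Finally, $\sum\psi_j$ and $\Phi(F;s)$ are both continuous arguments of $\det(sI-F)$ on $i\mathbb R$. Both tend to $n\pi/2$ as $s\to+i\infty$, so they coincide. The same applies to $\tilde F$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $n\ge3$. If $2n$ points $(\psi_j,\chi_j)$ of $(-\frac\pi2,\frac\pi2)^2$ satisfy $\sum\psi_j=0$ and $\sum\chi_j\ge2\pi$, then $\sum H(\psi_j,\chi_j)\ge2n\sec(\pi/n)$.
\end{lemma}
\begin{proof}
Since $H$ is not convex, Jensen's inequality does not apply. The proof is given in Section \ref{app:scalar}.
\end{proof}

\section{Convex Hull Threshold of SLQR Problem}

Section \ref{sec:build} develops a way of building problems with prescribed near-optimal gains. Sections \ref{sec:single} and \ref{sec:multi} combine it with the preceding estimates, for one input and for several inputs respectively.

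\subsection{Structure of Extremal Problems}\label{sec:build}

Call a real triple $(F,G,\Delta)$ \emph{admissible} if $F$ and $\tilde F=F-G\Delta$ are Hurwitz. Its return difference is $D(s)=I+\Delta(sI-F)^{-1}G$. Its \emph{energy} is $\mathcal E=\Tr(WZ)$, where
\[
FW+WF^\T+GG^\T=0,\qquad\tilde F^\T Z+Z\tilde F+\Delta^\T\Delta=0 .
\]
Neither $D$ nor $\mathcal E$ depends on the state coordinates. The triple with no states has $D=I$ and $\mathcal E=0$.

\begin{lemma}\label{lem:realize}
Let $(F,G,\Delta_+)$ and $(F,G,\Delta_-)$ be admissible, with energies below $\delta$. Then there is a problem satisfying Assumption \ref{ass} in which $A_\star=F$, $B=G$, $\Sigma=X_\star^{-1}$ and $K_\star+\Delta_\pm\in\cS_\delta$.
\end{lemma}
\begin{proof}
For $\eta>0$ let $\Sigma\succ0$ solve $F\Sigma+\Sigma F^\T+GG^\T+\eta I=0$. Put $X=\Sigma^{-1}$, $A=F+GG^\T X$, $B=G$, $Q=\eta X^2$ and $R=I$. Then $F^\T X+XF+XGG^\T X+Q=0$, so $X_\star=X$, $A_\star=F$ and $\nu=1$. By (\ref{Z}) and (\ref{N}) the two gaps are $\Tr(Z_\pm\Sigma)$, and they tend to the energies as $\eta\to0$.
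\end{proof}

Triples are enlarged by appending modes close to the imaginary axis. Let $\Omega=\{0\}$ or $\Omega=\{1,-1\}$, and let $b\in\mathbb R^m$ be a unit vector. For $\omega\in\Omega$ choose $u_\omega\in\mathbb C^m$ with $u_{-\omega}=\bar u_\omega$ and $1+\Re(b^\T u_\omega)>0$. Given $\epsilon>0$, append for each $\omega\in\Omega$
\begin{equation}\label{append}
\text{the diagonal entry }i\omega-\epsilon\text{ to }F,\quad
\text{the row }\sqrt{2\epsilon}\,b^\T\text{ to }G,\quad
\text{the column }\sqrt{\epsilon/2}\,D(i\omega)u_\omega\text{ to }\Delta .
\end{equation}
When $\Omega=\{1,-1\}$, a fixed unitary change of the two new coordinates makes the result real. The new pair $(F,G)$ depends neither on $\Delta$ nor on $u_\omega$. Hence two triples with the same $(F,G)$ can be enlarged together.

\begin{lemma}\label{lem:append}
For small $\epsilon$, operation (\ref{append}) turns an admissible triple into an admissible triple. As $\epsilon\to0$, the new return difference and energy satisfy
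\begin{align}
D^\epsilon(s)&=D(s)\prod_{\omega\in\Omega}\Big(I+\frac{\epsilon\,u_\omega b^\T}{s-i\omega+\epsilon}\Big)+\mathcal O(\epsilon)\quad\text{uniformly on }\Re s\ge0,\label{prod}\\
\mathcal E^\epsilon&\to\mathcal E+\sum_{\omega\in\Omega}\frac{|u_\omega|^2}{4(1+\Re(b^\T u_\omega))}.\label{add}
\end{align}
If $\Omega=\{0\}$, then $D^\epsilon(0)=D(0)(I+u_0b^\T)$ exactly.
\end{lemma}
\begin{proof}
See Section \ref{app:append}.
\end{proof}

\subsection{Single-input Analysis}\label{sec:single}

For $m=1$ the characteristic polynomial of $A_K$ is affine in $K$. If $n\le2$, it is Hurwitz exactly when its coefficients are positive, so $\cS$ is convex and $\delta_{n,1}=\infty$. The following theorem settles all other dimensions.

\begin{theorem}\label{thm:single}
Let $n\ge3$. The inclusion $\conv\cS_\delta\subseteq\cS$ holds in every single-input problem with $n$ states if and only if
\[
\delta\le\delta_{n,1}=\frac n2\Big(\sec\frac\pi n-1\Big).
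\]
For every larger $\delta$ there is a problem with $\Sigma=X_\star=I$ in which the segment between two gains of $\cS_\delta$ leaves $\cS$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Fix $\omega>0$ and write $\Phi_K=\Phi(A_K;i\omega)$. Let $K\in\cS_\delta$, and take its balanced quadruple $(F,G,\Delta,Z)$ from Lemma \ref{lem:normal}. To exploit the fact that the data are real, we send the frequency $-i\omega$ to infinity by setting
\[
F'=(F+i\omega I)^{-1},\qquad\tilde F'=(\tilde F+i\omega I)^{-1},\qquad G'=F'G,\qquad\Delta'=-\Delta\tilde F' .
\]
The resolvent identity gives $\tilde F'=F'-G'\Delta'$. The two matrices in (\ref{bal}) are replaced by congruent ones, so $(F',G',\Delta',Z)$ is balanced.

Put $s'=1/(2i\omega)$. For $\Re\lambda<0$,
\[
s'-\frac1{\lambda+i\omega}=\frac1{2i\omega}\cdot\frac{i\omega-\lambda}{-i\omega-\lambda}.
\]
The argument of this number in $(-\frac\pi2,\frac\pi2)$ is $\arg(i\omega-\lambda)-\arg(-i\omega-\lambda)-\frac\pi2$. The spectra of $F$ and $\tilde F$ are closed under conjugation. Lemma \ref{lem:pivot}, applied to the new quadruple at $s'$, therefore provides $n$ points with
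\begin{equation}\label{sums}
\sum_j\psi_j=2\Phi_{K_\star}-\frac{n\pi}2,\qquad
\sum_j\chi_j=2\Phi_K-\frac{n\pi}2,\qquad
\sum_jH(\psi_j,\chi_j)<n+2\delta .
\end{equation}
The coordinates, and with them the individual $\psi_j$, depend on $K$. However, the first sum in (\ref{sums}) does not.

Take a second gain $\hat K\in\cS_\delta$ and negate its $n$ points, which leaves the values of $H$ unchanged. Together the two families form $2n$ points with
\[
\sum\psi_j=0,\qquad\sum\chi_j=2(\Phi_K-\Phi_{\hat K}),\qquad\sum H(\psi_j,\chi_j)<2n+4\delta\le2n\sec\frac\pi n .
\]
Lemma \ref{lem:scalar} forces $\Phi_K-\Phi_{\hat K}<\pi$. Hence, for any finitely many gains of $\cS_\delta$, the numbers $\det(i\omega I-A_K)$ lie in an open half-plane whose boundary passes through $0$. No convex combination of them vanishes. The same holds for $\omega<0$ by conjugation, and at $\omega=0$ all the determinants are positive. Since the determinant is affine in $K$, zero exclusion gives $\conv\cS_\delta\subseteq\cS$.

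\emph{Necessity.} Let $\delta>\frac n2(\sec\frac\pi n-1)$, and choose $\theta\in(\frac\pi n,\frac\pi2)$ with $\frac n2(\sec\theta-1)<\delta$. We construct two triples $(F,G,\Delta_\pm)$. Below, $\arg D_\pm$ is the continuous branch on $\Re s\ge0$ that vanishes at infinity.

For even $n$, start with no states. For odd $n$, put $a=\tan(\frac\pi4+\frac\theta2)$ and start with $F=-1$, $G=1$ and $\Delta_\pm=a^{\mp1}-1$. Then
\[
D_\pm(s)=\frac{s+a^{\mp1}}{s+1},\qquad\arg D_\pm(i)=\pm\frac\theta2,\qquad\mathcal E_\pm=\frac{(a-1)^2}{4a}=\frac{\sec\theta-1}2 .
\]
Now apply (\ref{append}) $\lfloor n/2\rfloor$ times, with $\Omega=\{1,-1\}$, $b=1$ and $u_1=e^{\pm i\theta}-1$. By Lemma \ref{lem:append}, each application adds $\pm\theta$ to $\arg D_\pm(i)$ and $\sec\theta-1$ to the energy, up to errors that vanish with its own $\epsilon$. Choosing these parameters successively small, we obtain triples with $n$ states such that
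\[
\mathcal E_\pm<\delta,\qquad\arg D_+(i)-\arg D_-(i)>\pi .
\]
The difference of the arguments tends to $0$ along $i\omega$ as $\omega\to\infty$. So $D_+(i\omega)/D_-(i\omega)$ is negative for some $\omega>1$, and a convex combination of $D_+(i\omega)$ and $D_-(i\omega)$ vanishes. Lemma \ref{lem:realize} and (\ref{det}) give the required problem. A change of coordinates makes $X_\star=I$, and then $\Sigma=I$.
\end{proof}

\begin{remark}
Under structural constraints, the stabilizing gains can have exponentially many connected components \cite{FL}. Theorem \ref{thm:single} says when the near-optimal gains occupy only one of them. If $m=1$, $\delta\le\delta_{n,1}$ and $\mathcal K$ is any convex set of gains, then $\cS_\delta\cap\mathcal K$ lies in a single component of $\cS\cap\mathcal K$. For every larger $\delta$ this can fail, even when $\mathcal K$ is an affine line.
\end{remark}

\subsection{Multi-input Analysis}\label{sec:multi}

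\begin{theorem}\label{thm:multi}
Let $\tau=2\sqrt{n\delta}$ and $n'=2\lfloor n/2\rfloor$.
\begin{enumerate}
\item For $n,m\ge2$,
\[
n\tan^2\frac\pi{4n}\ \le\ \delta_{n,m}\ \le\ n'\sinh^2\frac{\log(1+\sqrt2)}{n'} .
\]
\item For all $n$ and $m$, if $\tau<\pi/2$, then $\conv\cS_\delta\subseteq\cS_{\delta'}$ with $\delta'=\delta e^{4\tau}\sec^2\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K=\sum_lt_lK_l$ be a convex combination of gains of $\cS_\delta$, so that $D_K=\sum_lt_lD_{K_l}$. If $\delta\le n\tan^2\frac\pi{4n}$, Lemma \ref{lem:vector} gives $\Re(v^\Hh D_{K_l}(i\omega)v)>0$ for all $v\ne0$. Then $D_K(i\omega)$ is invertible, and zero exclusion proves the lower bound.

If $\tau<\pi/2$, the same lemma gives $\Re(v^\Hh D_K(i\omega)v)\ge e^{-\tau}\cos\tau\,|v|^2$. Hence $K\in\cS$ and $\|D_K^{-1}\|_\infty\le e^\tau\sec\tau$. By (\ref{N}), $D_KN_K=\sum_lt_lD_{K_l}N_{K_l}$, so $\|N_K\|_2\le e^{2\tau}\sec\tau\sqrt{\delta\nu}$. This proves the second assertion.

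It remains to prove the upper bound. Let $k=n'/2$ and $\ell=\log(1+\sqrt2)/k$, so that $\sinh k\ell=1$. Define unit vectors in $\mathbb R^m$ by
\[
v_j^\pm=\sech(j\ell)\,e_1\pm\tanh(j\ell)\,e_2,\qquad
v_{2k-j}^\pm=\tanh(j\ell)\,e_1\pm\sech(j\ell)\,e_2,\qquad0\le j\le k .
\]
The two formulas agree at $j=k$, and the sequences lead from $v_0^\pm=e_1$ to $v_{2k}^\pm=\pm e_2$. Let $b_j=e_1$ for $j\le k$ and $b_j=e_2$ for $j>k$, and put
\[
u_j^\pm=\frac{v_j^\pm-v_{j-1}^\pm}{b_j^\T v_{j-1}^\pm},\qquad 1\le j\le 2k .
\]
Omitting the signs, we have $(I+u_jb_j^\T)v_{j-1}=v_j$ and $1+b_j^\T u_j=b_j^\T v_j/b_j^\T v_{j-1}>0$. Furthermore,
\[
\frac{|u_j|^2}{4(1+b_j^\T u_j)}=\frac{|v_j-v_{j-1}|^2}{4(b_j^\T v_j)(b_j^\T v_{j-1})}=\frac{\cosh\ell-1}2=\sinh^2\frac\ell2 .
\]
Start with no states and apply (\ref{append}) with $\Omega=\{0\}$ and the data $(b_j,u_j^\pm)$, in the order $j=2k,\dots,1$. If $n$ is odd, append one more state with $u=0$. By Lemma \ref{lem:append}, the energies can be made arbitrarily close to $n'\sinh^2(\ell/2)$, while $D_\pm(0)e_1=\pm e_2$ exactly. The midpoint of the two gains thus has a singular return difference at $s=0$. Lemma \ref{lem:realize} completes the proof.
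\end{proof}

\begin{remark}
The second assertion provides the three sets of (\ref{nest}) with explicit levels. All our thresholds are worst-case quantities. The problems that approach them have widely separated decay rates, and a particular plant may tolerate a much higher level.
\end{remark}

\section{Acceleration of SLQR and OLQR Problems}

A stabilizing convex hull does not by itself make the cost convex. We now show that convexity costs only a constant factor in the level, and then apply this to Nesterov's method. Let $Y_\star\succ0$ solve $A_\star Y_\star+Y_\star A_\star^\T+\Sigma=0$, and put $\|E\|_\star^2=\Tr(E^\T REY_\star)$. By (\ref{N}), $\nabla^2f(K_\star)[E,E]=2\|E\|_\star^2$.

\subsection{Strong Convexity}

\begin{theorem}\label{thm:convex}
Let $\delta_0=1/(500n)$. In every problem the set $\cS_{\delta_0}$ is convex, and
\[
\tfrac12\nabla^2f(K_\star)\preceq\nabla^2f(K)\preceq2\nabla^2f(K_\star)\qquad\text{for all }K\in\cS_{\delta_0}.
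\]
\end{theorem}
\begin{proof}
Write $h=(sI-A_\star)^{-1}B$. Apply the bound $\|D_K-I\|_\infty\le\tau e^\tau$ to $K=K_\star+tE$, whose gap is $t^2\|E\|_\star^2+o(t^2)$. Letting $t\to0$ gives
\begin{equation}\label{hinf}
\|Eh\|_\infty\le2\sqrt{n/\nu}\,\|E\|_\star .
\end{equation}
Now let $K\in\cS_\delta$, $\tau=2\sqrt{n\delta}<1$ and $\|E\|_\star=\|EV\|_2=1$. Differentiating $D_KN_K=\Delta V$ twice in the direction $E$, we obtain
\[
D_KN_K'=EV-EhN_K,\qquad D_KN_K''=-2EhN_K' .
\]
By (\ref{N}) and (\ref{hinf}), $\|Eh\|_\infty\|N_K\|_2\le\tau$. Put $a=\|N_K'\|_2$. Since $\frac12\nabla^2f(K)[E,E]=a^2+\Re\langle N_K,N_K''\rangle$, Lemma \ref{lem:vector} gives
\[
(1-\tau)e^{-\tau}\le a\le(1+\tau)e^\tau,\qquad
\big|\tfrac12\nabla^2f(K)[E,E]-a^2\big|\le2\tau e^\tau a .
\]
These bounds place $\frac12\nabla^2f(K)[E,E]$ in $[0.52,1.66]$ when $\tau\le0.09$, and they keep it positive when $\tau\le0.11$.

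For $\delta=\delta_0$ we have $\tau<0.09$, which proves the Hessian estimate. By Theorem \ref{thm:multi}, $\conv\cS_{\delta_0}$ lies in a sublevel set whose parameter is $\tau e^{2\tau}\sec\tau<0.11$. So $f$ is convex on $\conv\cS_{\delta_0}$, and therefore $\conv\cS_{\delta_0}=\cS_{\delta_0}$.
\end{proof}

\begin{remark}
A convex sublevel set is its own stabilizing hull. By Theorems \ref{thm:single} and \ref{thm:multi}, the order $1/n$ in Theorem \ref{thm:convex} is thus optimal for every number of inputs. We have not optimized the constant $500$.
\end{remark}

\subsection{An Accelerated Method without Restarts}\label{sec:nag}

Let $C\in\mathbb R^{r\times n}$ have full row rank. The OLQR cost of a gain $K\in\mathbb R^{m\times r}$ is $\phi(K)=f(KC)$, and $C=I$ gives SLQR. Choose
\[
0<\mu\le\lambda_{\min}(R)\lambda_{\min}(CY_\star C^\T),\qquad
L\ge4\lambda_{\max}(R)\lambda_{\max}(CY_\star C^\T),\qquad q=\sqrt{\mu/L}.
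\]
Starting from $P_0=K_0$, Nesterov's method \cite{Nesterov} is
\begin{equation}\label{nag}
K_{j+1}=P_j-\frac1L\nabla\phi(P_j),\qquad P_{j+1}=K_{j+1}+\frac{1-q}{1+q}(K_{j+1}-K_j).
\end{equation}

\begin{theorem}\label{thm:nag}
Suppose that $\phi(K_0)<f_\star+\nu/(2500n)$. Then $\phi$ has a unique global minimizer $K_\circ$, all the gains $K_j$ and $P_j$ in (\ref{nag}) are stabilizing, and
\[
\phi(K_j)-\phi(K_\circ)\le2\Big(1-\sqrt{\mu/L}\Big)^j\big(\phi(K_0)-\phi(K_\circ)\big)\qquad\text{for all }j\ge0 .
\]
\end{theorem}
\begin{proof}
Let $\mathcal G=\{K:KC\in\cS_{\delta_0}\}$. By Theorem \ref{thm:convex} it is a compact convex sublevel set of $\phi$, on which $\mu I\preceq\nabla^2\phi\preceq LI$. This gives the unique minimizer. On $\cS_{\delta_0}$ we also have
\[
\tfrac12\|K-K_\star\|_\star^2\le f(K)-f_\star\le2\|K-K_\star\|_\star^2 .
\]
Consequently the ellipsoid $\|K-K_\star\|_\star^2<\nu/(1000n)$ does not meet the boundary of $\cS_{\delta_0}$, and so lies in its interior.

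Put $K_{-1}=K_0$, $a_j=\phi(K_j)-f_\star$ and $b_j=\frac L2\|K_j-K_{j-1}\|_F^2$. We show by induction that $K_j\in\mathcal G$ and $a_j+b_j\le a_0$. If this holds for $j$, then
\[
\|P_jC-K_\star\|_\star^2\le\big(\sqrt{2a_j}+\sqrt{b_j/2}\big)^2\le\tfrac52a_0<\frac\nu{1000n},
\]
so $P_j$ is interior to $\mathcal G$. Let $g=\nabla\phi(P_j)$. For $t\le1/L$, the cost does not increase along $P_j-tg$ as long as this ray stays in $\mathcal G$, so the ray cannot reach the boundary. Hence $K_{j+1}\in\mathcal G$, and for every $U\in\mathcal G$,
\begin{equation}\label{basic}
\phi(K_{j+1})\le\phi(P_j)-\frac{\|g\|_F^2}{2L}\le\phi(U)+\langle g,P_j-U\rangle-\frac\mu2\|P_j-U\|_F^2-\frac{\|g\|_F^2}{2L}.
\end{equation}
Taking $U=K_j$ gives $a_{j+1}+b_{j+1}\le a_j+\frac L2\|P_j-K_j\|_F^2\le a_j+b_j$, which closes the induction.

The rate now follows by the standard argument. The points $W_j=P_j+(P_j-K_j)/q$ satisfy $W_{j+1}=(1-q)W_j+qP_j-g/(qL)$. By convexity of the squared norm,
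\begin{align*}
\frac\mu2\|W_{j+1}-K_\circ\|_F^2\le{}&\frac{(1-q)\mu}2\|W_j-K_\circ\|_F^2+\frac{q\mu}2\|P_j-K_\circ\|_F^2\\
&-\big\langle g,(1-q)(P_j-K_j)+q(P_j-K_\circ)\big\rangle+\frac{\|g\|_F^2}{2L}.
\end{align*}
Add (\ref{basic}) with weight $1-q$ at $U=K_j$ and with weight $q$ at $U=K_\circ$. It follows that $\phi(K_j)-\phi(K_\circ)+\frac\mu2\|W_j-K_\circ\|_F^2$ contracts by the factor $1-q$ at each step. Its initial value is at most $2(\phi(K_0)-\phi(K_\circ))$.
\end{proof}

\begin{remark}
For SLQR, $L/\mu$ may be taken to be four times the condition number of $\nabla^2f(K_\star)$, and the required accuracy of $K_0$ does not involve that condition number. For OLQR the hypothesis is restrictive, because it requires output feedback to come close to the state-feedback optimum. When it holds, the conclusion is global optimality, which is stronger than the second-order stationarity obtained for general OLQR in \cite{FN}.
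\end{remark}

\section{Numerical Examples}

\begin{example}
The formulas of Theorems \ref{thm:single} and \ref{thm:multi} take the following rounded values.
\begin{center}\upshape
\begin{tabular}{l|ccccc}
$n$ & 2 & 4 & 6 & 10 & 20\\\hline
$\delta_{n,1}$ & $\infty$ & 0.828 & 0.464 & 0.257 & 0.125\\
lower bound on $\delta_{n,m}$, $m\ge2$ & 0.343 & 0.158 & 0.104 & 0.062 & 0.031\\
upper bound on $\delta_{n,m}$, $m\ge2$ & 0.414 & 0.197 & 0.130 & 0.078 & 0.039
\end{tabular}
\end{center}
\end{example}

If $\Sigma$ is proportional to $X_\star^{-1}$, then $f_\star=n\nu$, and the single-input condition becomes $f(K)/f_\star\le\frac12(1+\sec\frac\pi n)$. For such problems with ten states, gains within $2.5\%$ of the optimal cost can always be mixed safely, while gains within $2.6\%$ sometimes cannot.

\begin{example}
Let $\epsilon>0$ and $0<t<2$. Find two near-optimal gains whose average is not stabilizing for
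\[
B=\diag(\epsilon,1),\qquad A=(t-1)B,\qquad Q=t(2-t)I,\qquad R=I,\qquad\Sigma=B/t .
\]
\end{example}

\textit{Solution}. Here $X_\star=tB^{-1}$, $K_\star=tI$ and $\nu=1$. Take $K_\pm=K_\star+\Delta_\pm$, where
\[
\Delta_\pm=\begin{pmatrix}-1&\mp1\\\pm1&\sqrt2-1\end{pmatrix},\qquad
A_{K_\pm}=\begin{pmatrix}0&\pm\epsilon\\\mp1&-\sqrt2\end{pmatrix},\qquad
Y_\pm=\frac1{2t}\begin{pmatrix}\sqrt2(1+\epsilon)&\mp1\\\mp1&\sqrt2\end{pmatrix}.
\]
Both closed loops are Hurwitz, and $A_{K_\pm}Y_\pm+Y_\pm A_{K_\pm}^\T+\Sigma=0$. Their average $\diag(0,-\sqrt2)$ is singular. The gaps are
\[
\Tr(\Delta_\pm Y_\pm\Delta_\pm^\T)=\frac{2\sqrt2-2+\sqrt2\,\epsilon}t .
\]
As $\epsilon\to0$ and $t\to2$, they tend to $\sqrt2-1$, the upper bound in the table for $n=2$.\hfill$\square$

\section{Conclusion}

In the worst case, both convexity of the LQR sublevel sets and stability of their convex hulls are lost at a gap of order $\lambda_{\min}(\Sigma X_\star)/n$. For one input, the second threshold is now known exactly. Three questions remain. First, is the upper bound of Theorem \ref{thm:multi} exact for even $n$? A proof along our lines would need a matrix substitute for the shared phase in (\ref{sums}). Second, what is the best constant in Theorem \ref{thm:convex}? Third, what are the corresponding thresholds in discrete time?

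\section{Appendix}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

\begin{proof}
We write $(x,y)$ for $(\psi,\chi)$. Note that $H\ge1$. Direct computation gives
\begin{gather*}
H_y=\frac{\sin y-\sin x}{\cos x\cos^2y},\qquad H_x=-\frac{\cos y}{\cos x}H_y,\qquad H_{xy}=-\frac H{\cos x\cos y}<0,\\
H_{yy}=\frac{(\sin y-\sin x)^2+\cos^2x}{\cos x\cos^3y}>0,\qquad
\det\nabla^2H=\frac{(1-2\sin x\sin y)(\sin y-\sin x)^2}{\cos^4x\cos^4y}.
\end{gather*}

\emph{Tangent planes.} Let $x_0\le0<y_0$, and let
\[
T(x,y)=H(x_0,y_0)-\alpha(x-x_0)+\beta(y-y_0)
\]
be the tangent plane of $H$ at $(x_0,y_0)$. Then $\alpha,\beta>0$. For fixed $x$, the function $H-T$ is strictly convex in $y$ and tends to infinity at both ends. Its minimum $g(x)$ is attained at the unique solution $y(x)$ of $H_y=\beta$. This solution is smooth and increasing, and $y(x)>x$. Since $\sin y(x)-\sin x=\beta\cos x\cos^2y(x)$, we have $y(x)\to\pm\frac\pi2$ as $x\to\pm\frac\pi2$. Hence
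\begin{equation}\label{ends}
\liminf_{x\to\pm\pi/2}g(x)\ge1-T(\pm\tfrac\pi2,\pm\tfrac\pi2).
\end{equation}
The derivative $g''=\det\nabla^2H/H_{yy}$ has the sign of $1-2\sin x\sin y(x)$. The product $\sin x\sin y(x)$ decreases while both factors are negative, is nonpositive in between, and increases once both are positive. Therefore $g$ is concave, convex and concave on three consecutive intervals, and $x_0$ lies in the middle one. As $g(x_0)=g'(x_0)=0$, we have $g\ge0$ on the middle interval. By (\ref{ends}) and concavity, $g\ge0$ on an outer interval as well, provided that $T\le1$ at the corresponding corner. For all the planes used below $\beta>\alpha$, so $T(\frac\pi2,\frac\pi2)\le1$ already implies $H\ge T$ on the whole square.

\emph{The case $n\ge4$.} Take $(x_0,y_0)=(0,\theta)$ with $\theta=\pi/n\le\pi/4$. Then $H(x_0,y_0)=\sec\theta$, $\alpha=\tan\theta$ and $\beta=\sec\theta\tan\theta$. Moreover,
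\[
\frac{T(\frac\pi2,\frac\pi2)-1}\beta=\sin\theta-\theta-\tan\frac\theta2+\frac\pi2(1-\cos\theta)
\le\theta\Big(-\frac12+\frac{\pi\theta}4-\frac{\theta^2}5\Big)\le\theta\Big(\frac{\pi^2}{20}-\frac12\Big)<0 .
\]
Here we used $\sin\theta\le\theta-\frac{\theta^3}6+\frac{\theta^5}{120}$, $\tan\frac\theta2\ge\frac\theta2+\frac{\theta^3}{24}$, $1-\cos\theta\le\frac{\theta^2}2$ and $\theta\le1$. Thus $H\ge T$, and summing over the $2n$ points proves the claim.

\emph{The case $n=3$.} We must show that $\sum H(x_j,y_j)\ge12$. Consider first the plane at $(0,\frac\pi3)$, for which $H(x_0,y_0)=2$, $\alpha=\sqrt3$ and $\beta=2\sqrt3$. It satisfies $T(-\frac\pi2,-\frac\pi2)<1$, so $g\ge0$ for $x\le0$. Since
\[
H_y(\tfrac\pi3,\arccos\tfrac14)=8\sqrt{15}-16\sqrt3<2\sqrt3,
\]
we have $\cos y(\frac\pi3)<\frac14$, and hence $g'(\frac\pi3)=\sqrt3\,(1-4\cos y(\frac\pi3))>0$. To the right of $0$, the function $g'$ starts at $0$, increases and then decreases, so it is nonnegative on $[0,\frac\pi3]$. Thus $H\ge T$ whenever $x\le\frac\pi3$. If all $x_j\le\frac\pi3$, summation finishes the proof.

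Otherwise, say $x_1>\frac\pi3$. Put $\xi=\frac\pi2-x_1<\frac\pi6$ and $\eta=\frac\pi2-y_1$. We now use the plane at $(-\frac\pi{10},\frac{3\pi}{10})$, for which
\[
H(x_0,y_0)=\sqrt5,\qquad\alpha=2\sec\tfrac\pi{10}=2.102\ldots,\qquad\beta=2\sec\tfrac{3\pi}{10}=3.402\ldots
\]
It has $T(\frac\pi2,\frac\pi2)<0.42$, so $H\ge T$ everywhere. Summing over the other five points gives
\[
\sum_{j=1}^6H(x_j,y_j)\ge5\sqrt5+H(x_1,y_1)-\alpha\xi+\beta\eta .
\]
Since $5\sqrt5>11$, it suffices to show that $H(x_1,y_1)-\alpha\xi+\beta\eta\ge1$. This is clear if $\beta\eta\ge\alpha\xi$. If not, then $t=\eta/\xi<\alpha/\beta<1$. We have $H(x_1,y_1)=\frac12(r+r^{-1})$ with $r=\tan\frac\eta2/\tan\frac\xi2\le t$. Therefore
\[
H(x_1,y_1)-\xi(\alpha-\beta t)\ge\frac t2+\frac1{2t}-\frac\pi6(\alpha-\beta t)\ge\frac1{2t}+2.28\,t-1.11\ge2\sqrt{1.14}-1.11>1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:append}}\label{app:append}

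\begin{proof}
We work in the complex coordinates of (\ref{append}), with conjugate transposes in the Lyapunov equations. By construction,
\[
D^\epsilon(s)=D(s)+\sum_{\omega\in\Omega}D(i\omega)\frac{\epsilon\,u_\omega b^\T}{s-i\omega+\epsilon},
\]
which gives the last assertion of the lemma. On $\Re s\ge0$ the function $D$ is bounded and Lipschitz, and $|s-i\omega|\le|s-i\omega+\epsilon|$. So replacing $D(i\omega)$ by $D(s)$ causes an error $\mathcal O(\epsilon)$. If $\Omega=\{1,-1\}$, the cross term in the product is also $\mathcal O(\epsilon)$, because $|s-i+\epsilon||s+i+\epsilon|\ge\epsilon$. This proves (\ref{prod}).

The inverse of a factor in the product is
\[
I-\frac{\epsilon\,u_\omega b^\T}{s-i\omega+\epsilon(1+b^\T u_\omega)},
\]
which is bounded on $\Re s\ge0$ uniformly in $\epsilon$. Since $D^{-1}$ is bounded there too, $(D^\epsilon)^{-1}$ exists and is uniformly bounded for small $\epsilon$. By (\ref{det}), the new triple $(F^\epsilon,G^\epsilon,\Delta^\epsilon)$ is admissible.

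Solving the Lyapunov equation for $W^\epsilon$ block by block shows that its old block is $W$, its new diagonal entries are $1$, and all its other entries are $\mathcal O(\sqrt\epsilon)$. For the second Gramian, Parseval's identity gives
\[
Z^\epsilon=\frac1{2\pi}\int_{\mathbb R}M(i\sigma)^\Hh M(i\sigma)\,{\rm d}\sigma,\qquad M(s)=D^\epsilon(s)^{-1}\Delta^\epsilon(sI-F^\epsilon)^{-1}.
\]
Since $D^\epsilon(i\sigma)\to D(i\sigma)$ for $\sigma\notin\Omega$, the old block of $Z^\epsilon$ tends to $Z$ by dominated convergence. For the diagonal entry belonging to $\omega$, substitute $\sigma=\omega+\epsilon t$. By (\ref{prod}) and dominated convergence, this entry is
\[
\frac1{4\pi}\int_{\mathbb R}\frac{|D^\epsilon(i\omega+i\epsilon t)^{-1}D(i\omega)u_\omega|^2}{|1+it|^2}\,{\rm d}t
\ \longrightarrow\
\frac1{4\pi}\int_{\mathbb R}\frac{|u_\omega|^2\,{\rm d}t}{|1+b^\T u_\omega+it|^2}=\frac{|u_\omega|^2}{4(1+\Re(b^\T u_\omega))}.
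\]
The remaining entries of $Z^\epsilon$ are bounded because $Z^\epsilon\succeq0$. Taking the limit in $\Tr(W^\epsilon Z^\epsilon)$ proves (\ref{add}).
\end{proof}

\end{document}
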